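# Constant Cache Leakage Suffices for Demand-Private Coded Caching with Linear-Size Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gholami, Wan, Sun, Ji and Caire showed that a two-server private information retrieval (PIR) scheme yields a demand-private coded caching scheme. The information leaked about a user's cache is the mutual information between the two PIR queries. For general libraries of $N$ files, their leakage-free schemes have subpacketization growing with $N$, and their other schemes leak a number of bits growing with $N$. We show that neither growth is necessary when the cache is a constant fraction of the library.

Fix $\epsilon>0$ and a finite field of odd characteristic. For uniform demands and all large $N$, we construct two PIR schemes with subpacketization one whose first answer has at most $\epsilon N$ files. One has independent queries and a second answer of $O_\epsilon(1)$ files. The other has a second answer of one file and leaks $O_\epsilon(1)$ bits.

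With a converse for zero-error schemes whose broadcast header is public, this gives two characterizations for any fixed number $K\ge2$ of users. Under uniform demands, the non-private Maddah-Ali–Niesen loads are achievable with $o(N)$ extra memory if and only if the allowed leakage tends to infinity, however slowly. With no leakage, they are so achievable if and only if all but $o(N)$ files have demand probability $o(1/N)$. For Zipf demands, this means an exponent of at least one.

## I. Introduction

In coded caching, a server with $N$ files broadcasts to $K$ users, each of which has cached the equivalent of $M$ files. For $M=tN/K$, the scheme of Maddah-Ali and Niesen (MAN) [2] has load $(K-t)/(t+1)$ and splits each file into $\binom Kt$ pieces. Its broadcast reveals every user's demand.

### A. Privacy of demands and caches

Demands can be hidden by virtual users [3], [4] or by privacy keys [5]. Both methods rely on each cache being chosen at random and kept secret. Gholami et al. [1] asked that the broadcast should not reveal this choice either. They showed that any two-server PIR scheme gives a demand-private caching scheme, with the first answer stored in the cache and the second one broadcast. The caches stay private when the two queries are independent.

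This leads to a PIR problem with *uniform demand and independent queries* (UDIQ). The UDIQ schemes of [1] have download pair $\big(t,\frac{N-t}{t+1}\big)$ and subpacketization $\binom Nt$. Subpacketization one is obtained there for $N\le4$. Two of the questions left open in [1] are how far the subpacketization can be reduced for general $N$, and how the costs trade off against cache leakage.

### B. Related PIR schemes

We consider first answers of at most $\epsilon N$ files, with $\epsilon$ fixed and small. Table I lists the costs of the closest schemes that we know.

**Table I.** Schemes with first answer at most $\epsilon N$ and uniform demand. Constants may depend on $\epsilon$.

| Scheme | Second answer (files) | Subpacketization | Leakage (bits) |
|---|---|---|---|
| MAN-based [1, Thm. 7] | $O(1)$ | $2^{\Theta(N)}$ | $0$ |
| Privacy key [5], [6] | $1$ | $1$ | $\Theta(N)$ |
| Dvir–Gopi [7], as used in [1] | $N^{o(1)}$ | $1$ | $N^{o(1)}$ |
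| Ball–Podolskii–Prior [8] | $1$ | $1$ | $2^{O((\log\log N)^2)}$ |
| Low-degree polynomials, unbalanced [9], [10] | $1$ | $1$ | $\Theta(\log N)$ |
| Theorem 2 | $O(1)$ | $1$ | $0$ |
| Theorem 4 | $1$ | $1$ | $O(1)$ |

Henzinger and Ragavan [11] use Fourier transforms of the database to obtain queries of about $\log N$ bits, with both answers of size about $N^{0.82}$. To our knowledge, no earlier scheme with leakage $o(\log N)$ has answers whose sizes multiply to $o(N)$.

### C. Contributions

- We show that all translation matrices of $\mathbb F_2^m$ are, up to an error of relative rank $\epsilon$, combinations with diagonal coefficients of a fixed set of $O_\epsilon(1)$ matrices (Theorem 1). The field must have characteristic other than two.
- We deduce UDIQ schemes with subpacketization one and download pair $(\epsilon N,O_\epsilon(1))$ for all large $N$ (Theorem 2).
- We reduce the second answer to one file at the price of $O_\epsilon(1)$ leaked bits (Theorem 4).
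- We prove converses that allow nonlinear coding (Theorems 3 and 5). They determine exactly which demand distributions, and which leakage budgets under uniform demands, permit caches of size $o(N)$ at bounded load (Corollaries 2 and 3).

The constructions are asymptotic and need very large $N$. Their dependence on $\epsilon$ is not shown to be optimal.

### D. Paper organization

Section II gives the model. Section III treats perfectly private caches, and Section IV allows leakage. Section V concludes. The main proofs are in the appendices.

### E. Notation convention

We write $[n]=\{1,\dots,n\}$ and $[a:b]=\{a,\dots,b\}$. Logarithms are to base 2. In the PIR and caching schemes, $\mathbb F$ is a fixed finite field of odd characteristic, for instance $\mathbb F_3$.

## II. System Model

### A. Problem formulation

The files $W_1,\dots,W_N$ are independent and uniform in $\mathbb F^F$. The demands $\mathbf d=(d_1,\dots,d_K)$ are i.i.d. with a known law $p$ on $[N]$. The model of [1] has $p$ uniform.

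*Placement.* User $k$ holds random metadata $\mathscr M_k$. Its cache has at most $MF$ symbols and is determined by $\mathscr M_k$ and the files. The files, the demands and the tuple of metadata are mutually independent.

*Delivery.* The server generates a header $Q$ from the demands, the metadata and its own randomness. It broadcasts $Q$ together with a payload of at most $RF$ symbols, determined by $Q$ and the files. As in [1], the header is public, and neither header nor metadata counts towards $R$ or $M$. Both take finitely many values.

*Decoding.* User $k$ recovers $W_{d_k}$ without error from $d_k$, $\mathscr M_k$, its cache and the broadcast.

*Privacy.* We always require demand privacy:
$$I(\mathbf d;Q\mid d_k,\mathscr M_k)=0\quad\text{for all }k.$$
The *cache leakage*, in bits, is
$$L=\max_{j\ne k}I(\mathscr M_j;Q\mid d_k,\mathscr M_k).$$
Caches are *perfectly private* if $I(\mathscr M_1,\dots,\mathscr M_K;Q\mid d_k,\mathscr M_k)=0$ for all $k$. Since the payload is determined by $Q$ and the files, these conditions protect against a user who knows the entire library.

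### B. Two-server PIR

A user with demand $\theta\sim p$ draws a query $Q_1$ independently of $\theta$. It then draws $Q_2$ from $(Q_1,\theta)$, in such a way that the law of $Q_2$ given $\theta$ does not depend on $\theta$. Server $i$ returns at most $R_{D_i}$ files' worth of symbols, and the user recovers $W_\theta$.

The *leakage* of the scheme is $I(Q_1;Q_2)$, with $\theta$ drawn from $p$. Uniform $p$ and zero leakage is the UDIQ condition, in the sense in which the schemes of [1] satisfy it. Our schemes have *subpacketization one*: each answer is a list of linear combinations of whole files.

### C. From PIR to coded caching

The following construction is that of [1, Thms. 4 and 5]. We include the argument because we also need nonuniform demands and nonzero leakage.

**Lemma 1.** A PIR scheme with subpacketization one, download pair $(R_{D_1},R_{D_2})$ and leakage $L$ gives, for each $t\in[0:K-1]$, a demand-private caching scheme with
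$$M=\frac{tN}{K}+\Big(1-\frac tK\Big)R_{D_1},\qquad R=\frac{K-t}{t+1}\,R_{D_2}.$$
It has subpacketization $\binom Kt$ and leakage $L$. If $L=0$, the caches are perfectly private.

*Proof.* Split each file into subfiles indexed by the $t$-subsets $\mathcal T$ of $[K]$. The $N$ subfiles with index $\mathcal T$ form sublibrary $\mathcal T$. Each user $k$ has an independent query pair $(Q_{1,k},Q_{2,k})$ for its demand, and $\mathscr M_k=Q_{1,k}$.

If $k\in\mathcal T$, user $k$ caches sublibrary $\mathcal T$. Otherwise it caches the answer to $Q_{1,k}$ on that sublibrary. The header is $(Q_{2,k})_{k\in[K]}$. For each $(t+1)$-set $\mathcal S$, the server sends the sum over $k\in\mathcal S$ of the answers to $Q_{2,k}$ on sublibrary $\mathcal S\setminus\{k\}$.

Each user in $\mathcal S$ cancels the other users' terms and applies the PIR decoder. The privacy claims hold because the triples $(d_k,Q_{1,k},Q_{2,k})$ are independent across users. ∎

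## III. Main Results

### A. A decomposition of translation matrices

For $w\in\mathbb F_2^m$, let $T_w$ be the $2^m\times2^m$ permutation matrix defined by $(T_wf)(a)=f(a+w)$.

**Theorem 1.** For every $\epsilon>0$ there is an integer $n=n(\epsilon)$ with the following property. For all sufficiently large $m$ and every field of characteristic other than two, there are matrices $B_1,\dots,B_n$ such that every $w\in\mathbb F_2^m$ admits a decomposition
$$T_w=\sum_{j=1}^n\Delta_{j,w}B_j+E_w,\qquad \Delta_{j,w}\text{ diagonal},\quad \operatorname{rank}E_w\le\epsilon2^m. \tag{1}$$
As $\epsilon\to0$, one can take $n(\epsilon)=(1/\epsilon)^{O((\log\log(1/\epsilon))^2)}$.

The proof is in Appendix A. To see the use of (1), let $f$ list the files and let $w$ be a secret shift. The user caches $E_wf$ and announces the shifted address $a$ of its file. The $n$ values $(B_jf)(a)$ then determine $f(a+w)$, and the server can compute them without knowing $w$.

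**Example 1.** Let the library consist of $h$ tables $G_1,\dots,G_h$, each addressed by $a=(a_1,\dots,a_h)$ with $a_s\in\mathbb F_2^b$. Let $H_s$ be the Walsh–Hadamard transform in the variable $a_s$. For a secret $w\in\mathbb F_2^b$, cache the single table
$$Z(a)=\sum_{s=1}^h(-1)^{\langle w,a_s\rangle}(H_s^{-1}G_s)(a).$$
Applying $H_r$ gives
$$(H_rZ)(a)=G_r(a_1,\dots,a_r+w,\dots,a_h)+\sum_{s\ne r}(-1)^{\langle w,a_s\rangle}(H_rH_s^{-1}G_s)(a).$$
The wanted table is read at a secret offset. The other tables are read at the public address $a$, and $w$ affects only their signs. Thus a fraction $1/h$ of the library suffices to hide a fraction $1/h$ of the address.

Theorem 1 must hide the whole address with an arbitrarily small cache. For this we let the $h$ groups of address bits overlap. If each group occupies a fraction $\phi$ of the address, two groups need to share only a fraction of about $\phi^2$. The unwanted tables are then shifted on these shared bits, and we remove those smaller shifts recursively.

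Each round squares both $\phi$ and, roughly, the rank error we can afford. This alone never terminates. However, a shift on a fraction $O(1/\log(1/\epsilon))$ of the address can be handled directly with error $\epsilon$, and repeated squaring reaches that range.

**Remark 1 (Sources of the ingredients).** The direct step uses matrices of low rank in two different characteristics, as in matching-vector constructions [7], [14]. We build them with Smolensky's degree-halving identity [15]. Sets with small pairwise intersections are familiar from [16]. The new ingredients are the block decomposition in Lemma 3 and the recursion on the remaining shifts.

**Remark 2 (Simultaneous messages).** In the addressing problem [9], [12], [13], one player knows $(f,w)$, another knows $(f,a)$, and a referee who knows $(w,a)$ must output $f(a+w)$. Theorem 1 gives a protocol on $\mathbb F_2^m$ with messages of $\epsilon2^m$ and $O_\epsilon(1)$ symbols.

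### B. Perfectly private caches

Define
$$D(\epsilon)=\lceil6/\epsilon\rceil\,n(\epsilon/3)=(1/\epsilon)^{O((\log\log(1/\epsilon))^2)}.$$

**Theorem 2.** For every $\epsilon\in(0,1)$ and all $N\ge N_0(\epsilon)$, there are PIR schemes over $\mathbb F$ with subpacketization one, zero leakage and the following download pairs.

1. For uniform demand, $(\epsilon N,\ D(\epsilon))$.
2. For any demand law $p$, $(\epsilon N+N_p,\ 1)$, where $N_p$ is the number of files with $p_\theta>|\mathbb F|^{-D(\epsilon)}/N$.

The proof is in Appendix B. Part 1 and Lemma 1 give the following.

**Corollary 1.** Let demands be uniform and $N\ge N_0(\epsilon)$. For all $K$ and $t\in[0:K-1]$, there is a scheme with private demands and perfectly private caches that has
$$M\le\Big(\frac tK+\epsilon\Big)N,\qquad R\le D(\epsilon)\,\frac{K-t}{t+1},$$
and the MAN subpacketization $\binom Kt$.

Some dependence of the load on $\epsilon$ is unavoidable, by the next theorem.

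**Theorem 3.** Let $K\ge2$ and $\beta,\delta\in(0,1]$. Suppose that at least $\beta N$ files have $p_\theta\ge\delta/N$. Every demand-private scheme with zero leakage and $1\le M\le\beta N/4$ has
$$R\ge\frac{\beta^2\delta}{64}\cdot\frac NM.$$

The proof, in Appendix C, samples queries and applies a cut-set bound, as do [1, Thm. 8] and [17]. It makes no assumption on the query distributions.

**Corollary 2.** Fix $K\ge2$ and a demand law for each $N$. For schemes with private demands and perfectly private caches, the following are equivalent as $N\to\infty$.

1. There are schemes with $M=o(N)$ and $R=O(1)$.
2. For each $t\in[0:K-1]$ there are schemes with $M\le(t/K+o(1))N$, $R\le\frac{K-t}{t+1}$ and subpacketization $\binom Kt$.
3. For every $\delta>0$, only $o(N)$ files have $p_\theta\ge\delta/N$.

For the Zipf law $p_\theta\propto\theta^{-\alpha}$ with fixed $\alpha\ge0$, these hold if and only if $\alpha\ge1$.

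*Proof.* Under 3, we have $N_p=o(N)$ for each fixed $\epsilon$. Theorem 2 and Lemma 1, with $\epsilon\to0$ slowly, then give 2. Taking $t=0$ in 2 gives 1.

If 3 fails, the hypothesis of Theorem 3 holds with fixed $\beta,\delta$ for infinitely many $N$. Along these values, $M=o(N)$ forces $R=\Omega(N/\max\{M,1\})\to\infty$. So 1 fails.

For the Zipf law with $\alpha<1$, every file has $p_\theta\ge(1-\alpha)/N$. For $\alpha=1$ we have $p_\theta\le1/(\theta\ln N)$, and for $\alpha>1$ we have $p_\theta\le\theta^{-\alpha}$. Both bounds imply 3. ∎

## IV. Coded Caching with Private Demands and Imperfectly Private Caches

In this section demands are uniform. A constant amount of leakage removes the factor $D(\epsilon)$ from the load.

**Theorem 4.** For every $\epsilon\in(0,1)$ and all $N\ge N_0(\epsilon)$, there is a PIR scheme over $\mathbb F$ with subpacketization one, download pair $(\epsilon N,1)$ and leakage at most $D(\epsilon)\log|\mathbb F|$.

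**Theorem 5.** Let $K\ge2$. Every demand-private caching scheme with leakage at most $L$ and $1\le M\le N/8$ has
$$R\ge2^{-2L-10}\,\frac NM.$$

The proofs are in Appendices B and C. Together they locate the threshold for leakage.

**Corollary 3.** Fix $K\ge2$ and allow leakage $L_N$ for a library of $N$ files. For demand-private schemes, statements 1 and 2 of Corollary 2 each hold if and only if $L_N\to\infty$.

*Proof.* If $L_N\to\infty$, let $\epsilon\to0$ so slowly that $N\ge N_0(\epsilon)$ and $D(\epsilon)\log|\mathbb F|\le L_N$. Theorem 4 and Lemma 1 give statement 2, and hence statement 1. If $L_N$ is bounded along a subsequence, Theorem 5 rules out statement 1, and hence statement 2. ∎

**Remark 3.** In [1], leakage is divided by the entropy of the cache metadata. This ratio tends to one for both leaky schemes analyzed there. For Theorem 4 with fixed $\epsilon$, the metadata has entropy at least $\log N-O(1)$, so the ratio is $O(1/\log N)$. We measure leakage in bits because the ratio can be lowered by adding unused randomness.

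## V. Conclusion

When caches hold a fixed fraction of a large library, cache privacy need not cost anything that grows with $N$. Perfect privacy is possible with the MAN subpacketization and a constant factor in load. A constant number of leaked bits removes that factor.

The dependence on $\epsilon$ remains open. At download pair $(\epsilon N,1)$, our bounds on the leakage are $\Omega(\log(1/\epsilon))$ and $O(D(\epsilon))$. We also do not know whether leakage $o(\log N)$ allows both answers to have size $o(\sqrt N)$.

## Appendix A: Proof of Theorem 1

Fix a field of characteristic other than two. None of the bounds below depends on it.

Call a subspace $S\subseteq\mathbb F_2^m$ *$(\epsilon,n)$-good* if there are matrices $B_1,\dots,B_n$ such that (1) holds for every $w\in S$. An invertible linear map of $\mathbb F_2^m$ conjugates all matrices by a permutation matrix, which preserves rank and diagonality. Goodness therefore depends only on $m$ and $b=\dim S$, and we also call the pair $(m,b)$ good.

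Goodness passes to smaller $b$. The pair $(m,0)$ is $(0,1)$-good, because $T_0=I$.

### A. Two reductions

**Lemma 2.** If $S_1$ is $(\epsilon_1,n_1)$-good and $S_2$ is $(\epsilon_2,n_2)$-good, then $S_1+S_2$ is $(\epsilon_1+n_1\epsilon_2,\ n_1n_2)$-good.

*Proof.* For $w_1\in S_1$ and $w_2\in S_2$, write
$$T_{w_1}=\sum_j\Delta_jB_j+E,\qquad T_{w_2}=\sum_l\Delta'_lB'_l+E'.$$
The matrices $\tilde\Delta_j=T_{w_2}\Delta_jT_{w_2}^{-1}$ are diagonal. Hence
$$T_{w_2}T_{w_1}=\sum_j\tilde\Delta_jT_{w_2}B_j+T_{w_2}E=\sum_{j,l}(\tilde\Delta_j\Delta'_l)(B'_lB_j)+\sum_j\tilde\Delta_jE'B_j+T_{w_2}E.$$
The products $B'_lB_j$ do not depend on $w_1,w_2$. The last two terms together have rank at most $(n_1\epsilon_2+\epsilon_1)2^m$. ∎

**Lemma 3.** Let $h=2^\kappa$, and let $P$ be an $h\times h$ matrix over the field with unit diagonal. Let $U_1,\dots,U_h$ be $m'\times b$ matrices over $\mathbb F_2$ such that

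- $U_r^{\mathsf T}U_r=I_b$ for all $r$;
- $\operatorname{rank}(U_r^{\mathsf T}U_s)\le b'$ whenever $r\ne s$ and $P_{rs}\ne0$.

If $(m',b')$ is $(\epsilon',n')$-good, then $(m'+\kappa,b)$ is $\big(\operatorname{rank}(P)/h+h\epsilon',\ hn'\big)$-good.

*Proof.* Let the columns of $V_r$ be a basis of $\ker U_r^{\mathsf T}$. Since $U_r^{\mathsf T}U_r=I_b$, the map $(z,y)\mapsto U_rz+V_ry$ is a bijection from $\mathbb F_2^b\times\mathbb F_2^{m'-b}$ to $\mathbb F_2^{m'}$. For functions $f$ on $\mathbb F_2^{m'}$, define
$$(\Phi_rf)(a,y)=\sum_{z\in\mathbb F_2^b}(-1)^{\langle a,z\rangle}f(U_rz+V_ry).$$
This is a permutation of coordinates followed by a Walsh–Hadamard transform. It is invertible because the characteristic is not two.

Let $\chi_v$ be multiplication by the function $x\mapsto(-1)^{\langle v,x\rangle}$. From the definition,
$$(\Phi_r\chi_vf)(a,y)=(-1)^{\langle v,V_ry\rangle}(\Phi_rf)(a+U_r^{\mathsf T}v,\ y).$$
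Take $v=U_sw$ with $w\in\mathbb F_2^b$. Then
$$\Phi_r\chi_{U_sw}=\Sigma_{r,s,w}\,T_{(U_r^{\mathsf T}U_sw,\,0)}\,\Phi_r, \tag{2}$$
where $\Sigma_{r,s,w}$ is diagonal. For $r=s$ we have $\Sigma_{r,r,w}=I$, because $U_r^{\mathsf T}V_r=0$.

Let $G_w$ be the $h\times h$ block matrix with blocks
$$(G_w)_{rs}=P_{rs}\,\Phi_r\,\chi_{U_sw}\,\Phi_s^{-1}.$$
It is $P\otimes I$ multiplied on each side by a block-diagonal matrix. Its rank is therefore at most $\operatorname{rank}(P)\,2^{m'}$.

By (2), each diagonal block of $G_w$ equals $T_{(w,0)}$. Identify the block indices with $\mathbb F_2^\kappa$. The block-diagonal part of $G_w$ is then the translation of $\mathbb F_2^\kappa\times\mathbb F_2^{m'}$ by $(0,(w,0))$. These vectors form a subspace of dimension $b$, and we show that it is good.

By (2), an off-diagonal block with $P_{rs}\ne0$ equals
$$\Sigma_{r,s,w}\,T_{(U_r^{\mathsf T}U_sw,\,0)}\,C_{rs},\qquad C_{rs}=P_{rs}\Phi_r\Phi_s^{-1}.$$
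As $w$ varies, the shift stays in a fixed subspace of dimension at most $b'$. Apply the goodness of that subspace to the middle factor. The block becomes
$$\sum_{j=1}^{n'}\Delta^{rs}_{j,w}B^{rs}_j+E^{rs}_w, \tag{3}$$
where $\Delta^{rs}_{j,w}$ is diagonal, $B^{rs}_j$ does not depend on $w$, and $\operatorname{rank}E^{rs}_w\le\epsilon'2^{m'}$. Here $\Sigma_{r,s,w}$ is absorbed on the left and $C_{rs}$ on the right. If $P_{rs}=0$, take all the matrices in (3) to be zero.

For each nonzero $c\in\mathbb F_2^\kappa$ and each $j\in[n']$, define two block matrices:

- $B_{c,j}$ has block $B_j^{r,r+c}$ in position $(r,r+c)$ for every $r$, and zeros elsewhere.
- $\Delta_{c,j,w}$ is diagonal, with $r$-th block $-\Delta_{j,w}^{r,r+c}$.

The translation equals $G_w$ minus its off-diagonal blocks. It therefore equals $\sum_{c,j}\Delta_{c,j,w}B_{c,j}$ plus a matrix of rank at most
$$\operatorname{rank}(P)\,2^{m'}+h^2\epsilon'2^{m'}.$$
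Dividing by $h2^{m'}$ gives the stated error. There are fewer than $hn'$ matrices $B_{c,j}$. ∎

### B. Shrinking the shifted part of the address

For integers $q\ge2$ and $e\ge1$, let $\nu_q(e)$ be the least integer $\nu\ge0$ with the following property. For every fixed integer $C\ge0$, the pair $(m,\lfloor m/q\rfloor+C)$ is $(2^{-e},2^\nu)$-good for all sufficiently large $m$. Set $\nu_q(e)=\infty$ if there is no such integer.

**Lemma 4.** $\nu_q(e)\le e+1+\nu_{q^2}(2e+2)$.

*Proof.* Put $\kappa=e+1$, $h=2^\kappa$, $m'=m-\kappa$ and $b=\lfloor m/q\rfloor+C$. Below, $O(1)$ terms depend only on $q$, $e$ and $C$.

Label the $m'$ coordinates by elements of $[q]^h$, using all labels as evenly as possible. Consider, for each $r$, the coordinates whose label has $r$-th entry 1. Each of these $h$ sets has size $m'/q+O(1)$, and any two share $m'/q^2+O(1)$ coordinates. For large $m$, adding or deleting $O(1)$ coordinates gives sets $A_r$ of size exactly $b$ such that
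$$|A_r\cap A_s|\le b':=\lfloor m'/q^2\rfloor+C'\qquad(r\ne s)$$
for a constant $C'\ge0$.

Let the columns of $U_r$ be the unit vectors indexed by $A_r$. Then $U_r^{\mathsf T}U_r=I_b$ and $\operatorname{rank}(U_r^{\mathsf T}U_s)=|A_r\cap A_s|$. Apply Lemma 3 with $P$ the all-ones matrix and $\epsilon'=2^{-2e-2}$. The resulting error is $1/h+h\epsilon'=2^{-e}$, and the number of matrices is multiplied by at most $2^{e+1}$. ∎

**Lemma 5.** If $q>16e$, then $\nu_q(e)\le4e$.

*Proof.* Let $d$ be the odd number in $\{e-1,e\}$. Index the blocks by words $r\in[16]^d$, so that $h=16^d$ and $\kappa=4d$. For $I\subseteq[d]$, put
$$\sigma_I(r,s)=(-1)^{|\{i\in I:\ r_i\ne s_i\}|},\qquad P_{rs}=2^{1-d}\sum_{|I|<d/2}\sigma_I(r,s).$$

The matrix $\sigma_I$ depends on $s$ only through $(s_i)_{i\in I}$, so its rank is at most $16^{|I|}\le4^d$ for each $I$ in the sum. The sum has $2^{d-1}$ terms. Hence
$$\operatorname{rank}(P)/h\le2^{d-1}4^d/16^d=2^{-d-1}\le2^{-e}.$$

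Next, $\sum_{I\subseteq[d]}\sigma_I(r,s)=\prod_i\big(1+\sigma_{\{i\}}(r,s)\big)$ equals $2^d$ if $r=s$, and zero otherwise. If $r$ and $s$ have even Hamming distance, then $\sigma_I(r,s)=\sigma_{[d]\setminus I}(r,s)$. As $d$ is odd, exactly one of these two sets has size less than $d/2$. It follows that $P_{rr}=1$, and that $P_{rs}=0$ at every nonzero even distance.

Let $u_r\in\mathbb F_2^{16d}$ be the indicator vector of $\{(i,r_i):i\in[d]\}$. Then $\langle u_r,u_s\rangle$ is the parity of $d$ minus the distance between $r$ and $s$. It equals 1 for $r=s$. It equals 0 whenever $r\ne s$ and $P_{rs}\ne0$, since the distance is then odd.

Put $b=\lfloor m/q\rfloor+C$ and $m'=m-4d$. Since $q>16d$, we have $16db\le m'$ for large $m$. Let $U_r=u_r\otimes I_b$, padded with zero rows to height $m'$. Then $U_r^{\mathsf T}U_s=\langle u_r,u_s\rangle I_b$. Lemma 3 applies with $b'=0$, $\epsilon'=0$ and $n'=1$. It gives error at most $2^{-e}$ with $16^d\le2^{4e}$ matrices. ∎

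### C. Completion of the proof

Fix $e\ge1$, and set $q_i=2^{2^i}$ and $e_i=2^i(e+2)-2$. Then $q_{i+1}=q_i^2$ and $e_{i+1}=2e_i+2$. Let $J$ be least with $2^J\ge2\log(e+2)+8$. We have $2^{2^{J-1}}\ge16(e+2)$ and $2^{2^{J-1}}\ge2^J$. Multiplying these gives
$$q_J\ge16(e+2)\,2^J>16e_J.$$
Apply Lemma 4 a total of $J$ times, and then Lemma 5:
$$\nu_2(e)\le\sum_{i<J}(e_i+1)+4e_J\le5\cdot2^J(e+2)=O\big(e\log(e+2)\big). \tag{4}$$

Finally, write $\mathbb F_2^m=S_1+S_2$ with both dimensions at most $\lfloor m/2\rfloor+1$, and put $\lambda=\nu_2(e+1)$. For large $m$:

- $S_1$ is $(2^{-e-1},\,2^\lambda)$-good;
- $S_2$ is $\big(2^{-e-1-\lambda},\,2^{\nu_2(e+1+\lambda)}\big)$-good.

By Lemma 2, $\mathbb F_2^m$ is $(2^{-e},n)$-good, and by (4),
$$\log n=\lambda+\nu_2(e+1+\lambda)=O\big(e\log^2(e+2)\big).$$
Taking $e=\max\{1,\lceil\log(1/\epsilon)\rceil\}$ proves the theorem. ∎

## Appendix B: Proofs of Theorems 2 and 4

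We describe the schemes for files of one symbol. Longer files are treated symbol by symbol with the same queries.

Choose $m$ with $\epsilon N/6<2^m\le\epsilon N/3$, and let $g=\lfloor N/2^m\rfloor\le6/\epsilon$. Arrange $g2^m$ of the files into tables $f_1,\dots,f_g$ indexed by $\mathbb F_2^m$. Call the remaining files, fewer than $2^m$, *leftover*.

Apply Theorem 1 with error $\epsilon/3$, which is possible for $N\ge N_0(\epsilon)$. With $n=n(\epsilon/3)$, we have $gn\le D(\epsilon)$.

### A. Uniform demand without leakage (Theorem 2, part 1)

The first query is a uniform $w\in\mathbb F_2^m$. Server 1 returns the leftover files. For each $i$, it also returns $\operatorname{rank}E_w$ linear combinations that determine $E_wf_i$. The total is at most $2\epsilon N/3$ symbols.

To retrieve $f_i(z)$, the user sends $a=z+w$ to server 2. For a leftover file it sends a fresh uniform $a$. Server 2 returns the $gn$ values $(B_jf_{i'})(a)$ for $i'\in[g]$ and $j\in[n]$. By (1),
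$$f_i(z)=(E_wf_i)(a)+\sum_j\Delta_{j,w}(a)\,(B_jf_i)(a), \tag{5}$$
where $\Delta_{j,w}(a)$ denotes a diagonal entry. So the user decodes.

For each fixed demand, $a$ is uniform. For each fixed $w$ and a uniform demand, $a$ is again uniform. The scheme is therefore private and has zero leakage. ∎

### B. One downloaded file (Theorem 4)

We compress the second answer with a privacy key, as in [5], [6]. The first query is now $(w,\rho)$, where $\rho\in\mathbb F^{g\times n}$ is uniform and independent of $w$. Server 1 additionally returns the table $\sum_{i,j}\rho_{ij}B_jf_i$. This has $2^m\le\epsilon N/3$ symbols, so its whole answer has at most $\epsilon N$.

Choose $a$ as before. For the demand $f_i(z)$, let $\gamma\in\mathbb F^{g\times n}$ have $i$-th row $(\Delta_{j,w}(a))_j$ and all other rows zero. For a leftover file, let $\gamma=0$. The second query is $(a,\rho+\gamma)$, and its answer is the single symbol
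$$\sum_{i',j}(\rho+\gamma)_{i'j}\,(B_jf_{i'})(a).$$
Subtracting entry $a$ of the additional table leaves the sum in (5).

For each fixed demand, the second query is uniform on $\mathcal Q=\mathbb F_2^m\times\mathbb F^{g\times n}$. Under uniform demand, $a$ is independent of $(w,\rho)$. Hence
$$I(Q_1;Q_2)\le I(Q_1;a)+H(\rho+\gamma)\le gn\log|\mathbb F|\le D(\epsilon)\log|\mathbb F|.\qquad∎$$

### C. Arbitrary demand law without leakage (Theorem 2, part 2)

Start from the preceding scheme, and put $\delta=|\mathbb F|^{-D(\epsilon)}$. Let server 1 also return the $N_p$ files with $p_\theta>\delta/N$. Call a file *rare* if it is neither one of these nor leftover. The user needs server 2 only for rare files. We choose the queries for all other files so as to cancel the leakage.

Given $Q_1=x$, a rare demand $\theta$ sends the same second query $y(x,\theta)$ as before. Define
$$t(y\mid x)=\sum_{\theta\text{ rare}}p_\theta\,\mathbf 1[y(x,\theta)=y],\qquad \pi=\sum_{\theta\text{ rare}}p_\theta\le\delta<1.$$
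The pair $(x,y)$ determines the address $z=a+w$. At most $g$ files therefore contribute to $t(y\mid x)$, and
$$t(y\mid x)\le g\delta/N\le\delta2^{-m}\le1/|\mathcal Q|.$$
For a demand that is not rare, send $y$ with probability
$$\frac{1/|\mathcal Q|-t(y\mid x)}{1-\pi}. \tag{6}$$
These numbers are nonnegative and sum to one.

Averaging over the demand gives $\Pr(Q_2=y\mid Q_1=x)=1/|\mathcal Q|$, so the leakage is zero. For a rare demand, $Q_2$ is uniform as before. Consequently the average of $t(y\mid x)$ over $x$ is $\pi/|\mathcal Q|$. By (6), $Q_2$ is then uniform for every other demand too, and the scheme is private. ∎

## Appendix C: Proofs of Theorems 3 and 5

Take a demand-private caching scheme with $K\ge2$ and leakage at most $L$. Some value of $(d_2,\mathscr M_2)$ of positive probability makes the conditional mutual information between $\mathscr M_1$ and $Q$ at most $L$. Condition on this value throughout.

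Write $\theta=d_1$, $X=\mathscr M_1$ and $Y=Q$. Then $\theta$ has law $p$ and is independent of $X$. By demand privacy it is also independent of $Y$. For $p_\theta>0$, define on the supports of $X$ and $Y$
$$\ell_\theta(x,y)=\frac{\Pr(X=x,Y=y\mid\theta)}{\Pr(X=x)\Pr(Y=y)}.$$
Averaging $\ell_\theta$ over either argument, under its marginal law, gives 1. If $\ell_\theta(x,y)>0$, then user 1's cache for $x$ and the payload for $y$ determine $W_\theta$.

**Lemma 6.** Let $\tau\ge N$. Put $\mu_\theta=\Pr(\ell_\theta(X,Y)\le\tau\mid\theta)$, with $\mu_\theta=0$ if $p_\theta=0$. If $\sum_\theta\mu_\theta\ge\beta N$ and $1\le M\le\beta N/4$, then
$$R\ge\frac{\beta^2N^2}{64\,\tau M}.$$

*Proof.* Draw $x_1,\dots,x_a$ and $y_1,\dots,y_b$ independently from the marginal laws of $X$ and $Y$. For a file with $\mu_\theta>0$, let
$$\varphi=\ell_\theta\,\mathbf 1[\ell_\theta\le\tau],\qquad S=\sum_{i,j}\varphi(x_i,y_j).$$
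Then $\mathbb ES=ab\mu_\theta$.

In the expansion of $S^2$, each square has mean at most $\tau\mu_\theta$. Each product of two distinct terms has mean at most $\mu_\theta$, because averaging $\varphi$ over either argument gives at most 1. Thus $\mathbb ES^2\le ab\mu_\theta(\tau+ab)$. By Cauchy–Schwarz,
$$\Pr(S>0)\ge\frac{ab\,\mu_\theta}{\tau+ab}.$$

If $S>0$, the sampled caches and payloads determine $W_\theta$. They contain at most $(aM+bR)F$ symbols, so they determine at most $aM+bR$ files. Taking expectations gives
$$aM+bR\ge\frac{ab}{\tau+ab}\,\beta N.$$

Choose $a=\lfloor\beta N/(4M)\rfloor$ and $b=\lceil\tau/a\rceil$. Then $\beta N/(8M)\le a\le\tau$, $ab\ge\tau$ and $b\le2\tau/a$. The right side is at least $\beta N/2$, while $aM\le\beta N/4$. Hence
$$R\ge\frac{\beta N}{4b}\ge\frac{\beta Na}{8\tau}\ge\frac{\beta^2N^2}{64\,\tau M}.\qquad∎$$

Let $\ell=\sum_\theta p_\theta\ell_\theta$. This is the likelihood ratio of the joint law of $(X,Y)$ to the product of its marginals.

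*Proof of Theorem 3.* With zero leakage, $\ell=1$, so $\ell_\theta\le1/p_\theta$. For $\tau=N/\delta$, at least $\beta N$ files therefore have $\mu_\theta=1$. Lemma 6 gives the bound. ∎

*Proof of Theorem 5.* With uniform demand, $\ell_\theta\le N\ell$. Under the joint law of $(X,Y)$, the mean of $\log\ell$ is at most $L$. The mean of its negative part is at most $\max_{0<u\le1}u\log(1/u)<1$. Its positive part thus has mean at most $L+1$, and Markov's inequality gives
$$\Pr(\ell>2^{2L+2})\le1/2.$$
So $\sum_\theta\mu_\theta\ge N/2$ for $\tau=2^{2L+2}N$. Lemma 6 with $\beta=1/2$ gives the bound. ∎
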